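# Exact Representation of Smooth Functions on Hilbert Space by Neural Networks: Trace Thresholds for Ridgelet Transforms and for Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, every sufficiently smooth function is an integral network on a ball, and the ridgelet transform computes its coefficients. We determine when this remains true on an infinite-dimensional Hilbert space. The targets are analytic, Gevrey, or more generally ultradifferentiable with respect to a weaker norm $\|Tx\|$. We give a necessary and sufficient condition on the eigenvalues $\tau_j$ of $T$ for all of them to be networks with one hidden layer. The condition is of trace type and is the same for every continuous non-polynomial activation of polynomial growth. Under it, an explicit linear transform reconstructs the target itself, with no frame correction. For analytic functionals we find the exact thresholds in terms of $\Lambda=\limsup_m(\log m)^{-1}\sum_{j\le m}\tau_j$. If $\Lambda<1$, a ridgelet transform exists. If $1<\Lambda<2$, every target is a network, but no bounded linear rule produces its coefficients. If $\Lambda>2$, a generic target is not a network for any activation. A second hidden layer replaces the trace condition by one of Hilbert–Schmidt type, and further layers leave that condition unchanged.

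**Keywords.** Ridgelet transform; Barron space; operator learning; Gevrey class; trace ideal; depth separation.

**Mathematics Subject Classification (2020).** 41A30, 44A12, 46G25, 47B10, 68T07.

## 1 Introduction

We characterize the smoothness classes on a Hilbert space whose members are exactly neural networks of infinite width. The same analysis decides when a ridgelet transform can compute the coefficients and what is gained from additional layers.

### 1.1 From derivative bounds to network coefficients

Dimension-free approximation rates rest on an integral representation
$$
f(x)=S_\sigma[\Gamma](x):=\int_{\mathcal H\times\mathbb R}\sigma(\langle a,x\rangle-b)\,\Gamma(da,db),
$$
from which $N$ sampled neurons give an error of order $N^{-1/2}$. On a ball of $\mathbb R^d$, such a representation follows from about $d/2$ derivatives [2], and the ridgelet transform obtains $\Gamma$ linearly from $f$ [4, 17, 21].

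Sonoda, Galimberti, Xu, Ishikawa and Ikeda [20] constructed a Gaussian-weighted ridgelet transform on an infinite-dimensional Hilbert space $\mathcal H$. Synthesis of their transform of $f$ returns the image of $f$ under a frame operator. Their representation of $f$ itself starts from a given spectral density, and they list the treatment of regular target classes among the open problems. This raises two questions. Which smooth targets are integral networks? When is there a linear transform that finds their coefficients?

Since the number of derivatives needed grows with $d$, we consider bounds on all of them:
$$
\|D^nf(x)[h_1,\dots,h_n]\|\le C\,M_n\,\|Th_1\|\cdots\|Th_n\|,\qquad M_n=\lambda_1\lambda_2\cdots\lambda_n. \tag{1.1}
$$
The choice $\lambda_n=n$ gives analytic targets, and $\lambda_n=n^\beta$ gives the Gevrey class of order $\beta$. The operator $T$ is compact, with eigenvalues $\tau_1\ge\tau_2\ge\cdots>0$. It expresses that the target is smooth in a weaker norm than that of its inputs, as solution operators of elliptic equations are.

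### 1.2 Main results

The answers are governed by the indices
$$
\Lambda_p(T)=\limsup_{n\to\infty}\frac{\lambda_n}{n}\Bigl(\frac1n\sum_{n<j\le e^n}\tau_j^p\Bigr)^{1/p}\quad(p=1,2),\qquad
\Lambda_{\rm op}(T)=\limsup_{n\to\infty}\frac{\lambda_n}{n^2}\sum_{j>n}\tau_j .
$$
Consider all targets that satisfy (1.1) for some multiple of $T$. Each condition below is necessary and sufficient for all of them to be represented exactly on the unit ball.

| Network and output | Condition | Analytic case |
|---|---|---|
| One hidden layer, scalar output | $\Lambda_1=0$ | $\sum_{j\le m}\tau_j=o(\log m)$ |
| One hidden layer, infinite-dimensional output | $\Lambda_{\rm op}=0$ | $\sum_j\tau_j<\infty$ |
| $L\ge2$ hidden ReLU layers, scalar output | $\Lambda_2=0$ | $\sum_{j\le m}\tau_j^2=o(\log m)$ |

**One hidden layer.** The first two rows are Theorem 5.1. The positive part gives a fixed parameter measure and a bounded linear operator $R$ into its $L^2$ space with $S_\sigma R=\mathrm{Id}$. The negative part excludes all continuous activations at once.

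**Sharp constants and linearity.** For a fixed $T$ and every Gevrey order $\beta<2$, Theorem 5.2 finds the critical value of $\Lambda_1$ for representability. It also finds the critical value for the existence of a linear transform, which is smaller. For analytic functionals these values are $2$ and $1$.

**Depth.** The last row is Theorem 6.2. If $\tau_j\asymp j^{-s}$ with $1/2<s<1$, every analytic functional is a network with two hidden layers, whereas a generic one is not a network with one hidden layer. If $s<1/2$, no finite depth suffices.

**Examples.** Section 7 treats Sobolev balls and the full solution operator of a semilinear Dirichlet problem.

**Scope.** The theorems concern whole classes, so a particular target may be a network beyond the thresholds. The representations hold on a ball. The transform depends on the class and is not claimed to be an isometry. We do not decide the cases of equality in Theorem 5.2.

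### 1.3 Related work

Barron-type spaces with infinite-dimensional inputs are studied in [13, 16, 20, 22], where the rates are derived from a representation. Cao, Guo, Huang and Liu [5] prove Barron regularity for elliptic solution operators on cubes with summable side lengths. Following [6], they use holomorphy and separate finitely many leading variables from a small tail. We also separate leading variables, but let their number grow with the degree, which removes the need for holomorphy. Li and Zhang [15] determine the behaviour of Kolmogorov widths under holomorphic maps, a question of approximation. To our knowledge, no necessary and sufficient smoothness criterion for exact representation was known in infinite dimension.

The closest methods come from the theory of monomial expansions in infinitely many variables [3, 10], where logarithmic growth conditions also appear. We borrow two ideas from it: testing against random polynomials whose degree is logarithmic in the dimension, and treating the largest index of a monomial separately. The nuclear norm is also known to govern the growth of tensor powers of Euclidean operators from the injective to the projective norm [1].

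Our deep spaces are Hilbert-input versions of the path-norm spaces of [8, 18]. A nonsmooth function that has finite cost with two hidden layers and infinite cost with one appears in [19]. The use of a second layer to act on the Euclidean norm goes back to [9].

### 1.4 Notation and organization

Throughout, $\mathcal H$ is an infinite-dimensional separable real Hilbert space with closed unit ball $B$, and $\mathcal Y$ is a separable complex Hilbert space. We fix an orthonormal basis with $Te_j=\tau_je_j$ and identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$. The projection onto it is $\Pi_k$, and $T_k=T(I-\Pi_k)$.

For a measure $\mathfrak m$ on a Hilbert space, $[\mathfrak m]_r=\int(1+\|\xi\|)^r\,d|\mathfrak m|$. For an $n$-homogeneous polynomial $P$ with symmetric multilinear form $\check P$, the norm $\|P\|_S$ is the best constant in
$$
\|\check P(h_1,\dots,h_n)\|\le\|P\|_S\,\|Sh_1\|\cdots\|Sh_n\| .
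$$
The centred Gaussian measure with covariance $S$ is $\mu_S$. Gaussian integration by parts and induction give
$$
\int\|a\|^{2i}\,\mu_S(da)\le(\operatorname{tr}S+2i\|S\|)^i. \tag{1.2}
$$

The symbol $\lesssim$ hides a factor $C(n+1)^C$. Here $C$ may depend on the moment order $r$ and on the smoothness class, but not on $n$, on summation indices, or on the target. *Generic* means outside a meagre subset of a Banach space. The standard tools that we quote by name can be found in [7, 11, 12, 14].

Section 2 fixes the definitions. Sections 3 and 4 prove the upper and lower estimates. Sections 5 and 6 contain the main theorems, Section 7 the examples, and Section 8 the open problems.

## 2 Networks and smoothness classes

We define the networks and the target spaces, and record what a finite index says about the eigenvalues.

### 2.1 Integral networks and transforms

**Definition 2.1 (Integral network).** For continuous $\sigma:\mathbb R\to\mathbb C$, put $\bar\sigma(a,b)=\sup_{x\in B}|\sigma(\langle a,x\rangle-b)|$. A map $f$ is a *$\sigma$-network* if $f=S_\sigma[\Gamma]$ on $B$ for a $\mathcal Y$-valued Borel measure $\Gamma$ of bounded variation with
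$$
\|\Gamma\|_\sigma:=\int\bar\sigma\,d|\Gamma|<\infty .
$$
We call $\sigma$ *admissible* if it has polynomial growth and is not a polynomial.

**Definition 2.2 (Exact ridgelet transform).** Let $X$ be a normed space of targets.

1. A *linear coefficient rule* is a linear map $f\mapsto\Gamma_f$ with $S_\sigma[\Gamma_f]=f$ on $B$ and $\|\Gamma_f\|_\sigma\le C\|f\|_X$.
2. An *exact ridgelet transform* is a bounded linear map $R:X\to L^2(\nu;\mathcal Y)$ with $S_\sigma[(Rf)\nu]=f$ on $B$. Here $\nu$ is a finite positive measure on $\mathcal H\times\mathbb R$ with finite moments of all orders.

For admissible $\sigma$, a transform gives a linear coefficient rule. We prove existence in the stronger sense and non-existence in the weaker one.

**Definition 2.3 (Deep networks).** Let $\mathcal W_0$ consist of the functions $\langle a,\cdot\rangle-b$ on $B$ with $\|a\|\le1$ and $|b|\le1$. Let $\mathcal W_L$ be the pointwise closure of the convex hull of $\{\pm\operatorname{ReLU}(g):g\in\mathcal W_{L-1}\}$. For real $f$, put $\|f\|_{\mathcal W_L}=\inf\{c>0:f|_B\in c\,\mathcal W_L\}$. For complex $f$, add the norms of the real and imaginary parts.

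Thus $\mathcal W_L$ consists of limits of networks with $L$ hidden layers and bounded path norm. Its members are $1$-Lipschitz, so the limits are uniform on compact sets. Since $\mathcal W_L$ is closed and convex, the triangle inequality extends to pointwise convergent series and integrals. Also $\mathcal W_L\subset2\mathcal W_{L+1}$.

### 2.2 Smoothness classes

We assume $1\le\lambda_1\le\lambda_2\le\cdots$ and $\lambda_{2n}\le K\lambda_n$. Put $M_0=1$, $d_n=n/\lambda_n$, $\vartheta=\log_2K$ and $K_1=Ke^\vartheta$. Iterating the doubling condition gives
$$
\lambda_n\le K(n/j)^\vartheta\lambda_j\quad(j\le n),\qquad (K_1d_n)^{-n}\le M_n/n!\le(e/d_n)^n. \tag{2.1}
$$

**Definition 2.4 (Target space).** Fix any $\varrho>1$. The Banach space $\mathcal G(T;\mathcal Y)$ consists of the smooth maps $f:\{\|x\|<\varrho\}\to\mathcal Y$ that satisfy (1.1) for all $x$, all $n\ge0$ and all $h_i$. The norm $\|f\|_{\mathcal G}$ is the best constant $C$. We write $\mathcal G(T)$ when $\mathcal Y=\mathbb C$.

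Balls of other radii are covered by rescaling $T$. All three indices are homogeneous of degree one in $T$.

**Lemma 2.5 (Consequences of a finite index).** *Let $p\in\{1,2\}$ and $\Lambda_p(T)<\varepsilon<\infty$. Then $\sum_{j\le m}\tau_j^p=O(\log^4m)$. For all large $n$ we have $\tau_n\le K^2\varepsilon d_n$ and*
$$
\sum_{m=n,2n,4n,\dots}m^{-1/2}\Bigl(\frac1n\sum_{n<j\le2m}\tau_j^p+2\tau_n^p\Bigr)^{n/p}\le(C\varepsilon d_n)^n, \tag{2.2}
$$
*where $C$ depends only on $K$. The sum is finite for every $n\ge1$.*

*Proof.* For large $i$ we have $\sum_{i<j\le e^i}\tau_j^p\le i(\varepsilon d_i)^p$, and hence $\tau_{2i}\le\varepsilon d_i$. Taking $i=\lfloor n/2\rfloor$ gives the bound on $\tau_n$.

For $u>0$, the intervals $(in,e^{in}]$ with $1\le i\le\lceil u\rceil$ cover $(n,e^{un}]$. Since $d_{in}\le i\,d_n$, for large $n$ we get
$$
\sum_{n<j\le e^{un}}\tau_j^p\le(1+u)^4\,n(\varepsilon d_n)^p .
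$$
Fixing $n$ gives the logarithmic bound, which makes every sum in (2.2) finite.

Now write $2m=e^{un}$, so that $m^{-1/2}\le2m^{-1/4}e^{-un/4}$. The term with index $m$ is at most $2m^{-1/4}\bigl(C\varepsilon d_n(1+u)^4e^{-u/4}\bigr)^n$. The function of $u$ is bounded, and the factors $m^{-1/4}$ form a geometric series. ∎

We will repeatedly move the centre of a Taylor polynomial. Put
$$
f^{n,k}(x)=\sum_{i<n}\frac1{i!}D^if(\Pi_kx)\bigl[(x-\Pi_kx)^i\bigr].
$$
For $k\le k'$, let $\Pi^t=(1-t)\Pi_k+t\Pi_{k'}$. The $t$-derivative of the Taylor polynomial centred at $\Pi^tx$ is a telescoping sum. Hence, for $n\ge1$,
$$
f^{n,k'}(x)-f^{n,k}(x)=\frac1{(n-1)!}\int_0^1D^nf(\Pi^tx)\bigl[(\Pi_{k'}-\Pi_k)x,\,(x-\Pi^tx)^{n-1}\bigr]\,dt. \tag{2.3}
$$

## 3 Construction of the coefficients

We first reduce all admissible activations to Fourier integrals. We then represent homogeneous polynomials and expand a general target into modulated polynomials.

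### 3.1 Fourier representations and activations

A measure $\mathfrak m$ on $\mathcal H$ *represents* $f$ if $f(x)=\int e^{i\langle\xi,x\rangle}\mathfrak m(d\xi)$ on $B$. A linear map $f\mapsto\mathfrak m_f$ on a normed space is *dominated* by a finite positive measure $\nu$ if
$$
\int\zeta\,d|\mathfrak m_f|\le\|f\|\,[\nu]_0^{1/2}\,\|\zeta\|_{L^2(\nu)}\qquad\text{for all Borel }\zeta\ge0. \tag{3.1}
$$
By duality, this says that $\mathfrak m_f$ has a density in $L^2(\nu;\mathcal Y)$ of norm at most $\|f\|[\nu]_0^{1/2}$. It implies $[\mathfrak m_f]_r\le\|f\|[\nu]_{2r}$.

By Cauchy–Schwarz, a sum of dominated maps is dominated by the sum of the measures, provided that sum is finite. Composing with an operator of norm at most $c$ replaces $\nu$ by $c\nu$. Multiplying the target by $e^{i\langle\eta,\cdot\rangle}$ translates all measures by $\eta$.

**Lemma 3.1 (Change of activation).** *Let $\sigma$ be admissible.*

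1. *If $\mathfrak m$ represents $f$ and has all moments, then $f=S_\sigma[\Gamma]$ on $B$, where $[\Gamma]_r\le C_r[\mathfrak m]_{r'}$ for each $r$ and some $r'=r'(r)$.*
2. *If a linear representation $f\mapsto\mathfrak m_f$ on $X$ is dominated by a measure with all moments, then $X$ has an exact ridgelet transform.*

*Proof.* We use the one-dimensional ridgelet formula, as in [20, 21]. The Fourier transform of $\sigma$ is not supported at the origin. So there is $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\sigma\psi^\sharp=2\pi$, where $\psi^\sharp(y)=\int\psi(\omega)e^{-i\omega y}d\omega$. For a Schwartz function $g$, put $\varphi(t)=\int g(\xi)e^{i\xi t}d\xi$ and
$$
\gamma(u,b)=\frac1{2\pi}\int|\omega|\,\psi(\omega)\,g(\omega u)\,e^{i\omega b}\,d\omega .
$$
The map $g\mapsto\gamma$ is continuous from $\mathcal S(\mathbb R)$ to $\mathcal S(\mathbb R^2)$. Substituting $\xi=\omega u$ gives $\int\gamma(u,ut-y)\,du=\varphi(t)\psi^\sharp(y)/(2\pi)$. Therefore $\iint\gamma(u,b)\,\sigma(ut-b)\,du\,db=\varphi(t)$.

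Fix $g_0$ for which $\varphi=1$ on $[-1,1]$. For $\xi\in\mathcal H$, take $g=g_0(\cdot-\|\xi\|)$. Let $\mathsf k_\xi$ be the image of $\gamma\,du\,db$ under $(u,b)\mapsto(u\xi/\|\xi\|,b)$, with the direction $e_1$ when $\xi=0$. Then $S_\sigma[\mathsf k_\xi]=e^{i\langle\xi,\cdot\rangle}$ on $B$, and $[\mathsf k_\xi]_r\le C_r(1+\|\xi\|)^{r'}$. The measure $\Gamma=\int\mathsf k_\xi\,\mathfrak m(d\xi)$ proves part 1.

For part 2, put $\nu'=\int[\mathsf k_\xi]_0|\mathsf k_\xi|\,\nu(d\xi)$, which has all moments. By (3.1) and Cauchy–Schwarz, $\int\zeta\,d|\Gamma_f|\le\|f\|[\nu]_0^{1/2}\|\zeta\|_{L^2(\nu')}$. Take $Rf=d\Gamma_f/d\nu'$. ∎

### 3.2 Homogeneous polynomials

Fix an integer $\ell\ge1$ and put $\theta=2^{1/\ell-1}$. The sharp constants will come from letting $\theta\to1/2$.

**Lemma 3.2 (Gaussian directions and Chebyshev profiles).** *Let $S\ne0$ be positive and trace class, and let $\Theta\ge\operatorname{tr}S+2\ell n\|S\|$. The $\mathcal Y$-valued $n$-homogeneous polynomials with $\|U\|_S<\infty$ have a linear representation dominated, for this norm, by a measure $\nu$ with*
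$$
[\nu]_r\lesssim(\theta\Theta)^n/n! .
$$
*The hidden constant depends only on $r$.*

*Proof.* For $n=0$, use the point mass $\delta_0$. Let $n\ge1$. Write $U(x)=\tilde U(Sx)$, where $\tilde U$ is a polynomial on the closure of the range of $S$ and $\|\tilde U(a)\|\le\|U\|_S\|a\|^n$. Let $a\sim\mu_S$, and let $G$ be the orthogonal projection of $\tilde U$ onto the $n$th Wiener chaos in $L^2(\mu_S;\mathcal Y)$. By (1.2), $\|G\|_{L^2}\le\|U\|_S\Theta^{n/2}$.

The Cameron–Martin formula reads
$$
\mathbb E\bigl[\tilde U(a)\,e^{t\langle a,x\rangle-t^2\langle Sx,x\rangle/2}\bigr]=\mathbb E\,\tilde U(a+tSx).
$$
Comparing coefficients of $t^n$ shows that the pairing of $\tilde U$ with the $n$th Wick power of $\langle a,x\rangle$ equals $n!\,U(x)$. That Wick power is the $n$th chaos component of $g(\langle a,x\rangle)$ for every monic polynomial $g$ of degree $n$. Hence
$$
U(x)=\frac1{n!}\,\mathbb E\bigl[G(a)\,g(\langle a,x\rangle)\bigr]. \tag{3.2}
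$$

Let $g$ be the monic Chebyshev polynomial of $[-t_0,t_0]$, where $t_0=2^{1/\ell}\Theta^{1/2}$. On this interval $|g|\le2(t_0/2)^n$. Outside it $|g(t)|\le|t|^n$, because the zeros are symmetric and lie inside. By (1.2),
$$
\mathbb E\bigl[\|a\|^{2n}\mathbf 1_{\|a\|>t_0}\bigr]\le t_0^{2n-2\ell n}\,\Theta^{\ell n}=(t_0/2)^{2n}.
$$
Thus $w(a)=\sup_{|t|\le\|a\|}|g(t)|$ satisfies $\|w\|_{L^2}\le3(t_0/2)^n=3\theta^n\Theta^{n/2}$.

Multiply $t\mapsto g(\|a\|t)$ by a cutoff that equals $1$ on $[-1,1]$ and decays on the scale $n^{-2}$. By Markov's inequality and Taylor expansion at $\pm1$, the $i$th derivative of the product is at most $C_in^{2i}w(a)$. Its Fourier transform, placed on the line through $a/\|a\|$, is a measure $\mathsf k_a$ that represents $g(\langle a,\cdot\rangle)$ and has $[\mathsf k_a]_r\lesssim w(a)$.

By (3.2), $\mathfrak m_U=\frac1{n!}\mathbb E[G(a)\,\mathsf k_a]$ represents $U$. Put $\nu_0=\mathbb E\bigl[[\mathsf k_a]_0|\mathsf k_a|\bigr]$. Cauchy–Schwarz gives
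$$
\int\zeta\,d|\mathfrak m_U|\le\|U\|_S\frac{\Theta^{n/2}}{n!}\|\zeta\|_{L^2(\nu_0)},\qquad[\nu_0]_r\lesssim\theta^{2n}\Theta^n .
$$
So (3.1) holds with $\nu=\frac{(\theta\Theta)^n}{n!}\bigl(\delta_0+\theta^{-2n}\Theta^{-n}\nu_0\bigr)$. ∎

For scalar polynomials, one factor can be treated as a linear functional, and this saves a power of the dimension. The saving is larger when the direction of that functional may depend on the target. For $1\le k\le n$, define
$$
\Theta_m=\sum_{k<j\le2m}\tau_j+2\ell n\tau_k,\qquad
E_\kappa(n,k)=\frac1{n!}\sum_{m=k,2k,4k,\dots}m^{-\kappa}(\theta\Theta_m)^n .
$$

**Lemma 3.3 (Scalar polynomials).** *Consider scalar $n$-homogeneous polynomials $P$ with the norm $\|P\|_{T_k}$.*

1. *If $E_1(n,k)<\infty$, each $P$ is represented by a measure with $[\mathfrak m]_r\lesssim E_1(n,k)\|P\|_{T_k}$.*
2. *If $E_{1/2}(n,k)<\infty$, there is a linear representation dominated by a measure with $[\nu]_r\lesssim E_{1/2}(n,k)$.*

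*Proof.* Since $P\circ\Pi_k=0$, the polynomial $P$ is the pointwise sum over $m=k,2k,\dots$ of
$$
P(\Pi_{2m}x)-P(\Pi_mx)=\sum_{m<j\le2m}x_jU_j(x),\qquad U_j(x)=\int_0^1DP(\Pi^tx)[e_j]\,dt .
$$
With $S=T_k\Pi_{2m}$, the $\mathbb C^m$-valued polynomial $U$ has degree $n-1$ and $\|U\|_S\le2n\tau_m\|P\|_{T_k}$. Moreover, $m\tau_m\le k\tau_k+\sum_{k<j\le m}\tau_j\le\Theta_m$. By Lemma 3.2, the map $P\mapsto\mathfrak m_U$ is dominated by a measure $\nu_m$ with
$$
[\nu_m]_r\lesssim m^{-1}(\theta\Theta_m)^n/n! .
$$
Fix a measure $\rho$ on $\mathbb R$ with all moments such that $t=\int e^{i\omega t}\rho(d\omega)$ on $[-1,1]$.

*Part 1.* Write $\mathfrak m_U=(v+iv')|\mathfrak m_U|$, where $v(\xi)$ and $v'(\xi)$ are real vectors of norm at most $1$. Then
$$
\sum_jx_jU_j(x)=\iint\bigl(e^{i\langle\xi+\omega v(\xi),x\rangle}+i\,e^{i\langle\xi+\omega v'(\xi),x\rangle}\bigr)\,\rho(d\omega)\,|\mathfrak m_U|(d\xi).
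$$
This representation has $r$th moment at most $2[\rho]_r[\mathfrak m_U]_r$. Now sum over $m$.

*Part 2.* Write $\mathfrak m_U=(g_j\nu_m)_j$, and let $\rho_j$ be the image of $\rho$ under $\omega\mapsto\omega e_j$. The measure $\sum_j(g_j\nu_m)*\rho_j$ represents $\sum_jx_jU_j$ and is linear in $P$. By Cauchy–Schwarz in $(j,\xi,\omega)$, the integral of $\zeta$ against its variation is at most
$$
\|P\|_{T_k}\bigl([\nu_m]_0[\rho]_0\bigr)^{1/2}\|\zeta\|_{L^2(\tilde\nu)},\qquad\tilde\nu=\sum_j\nu_m*|\rho_j| .
$$
Since $[\tilde\nu]_0=m[\nu_m]_0[\rho]_0$, this is domination by $m^{-1/2}\tilde\nu$. That measure has $r$th moment at most $m^{1/2}[\rho]_r[\nu_m]_r$. Now sum over $m$. ∎

### 3.3 Expansion of a smooth target

The Taylor series of a Gevrey function need not converge. We obtain a convergent expansion by moving the centre towards $x$ as the degree increases.

**Lemma 3.4 (Expansion into modulated polynomials).** *Let $1=k_0=k_1\le k_2\le\cdots$ tend to infinity, with $k_n\le n$ for $n\ge1$ and $\limsup\tau_{k_n}/d_n<1/e$. Every $f\in\mathcal G(T;\mathcal Y)$ has an expansion*
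$$
f(x)=\sum_{n\ge0}\ \sum_{\eta\in(\pi/\varrho)\mathbb Z^{k_{n+1}}}e^{i\langle\eta,x\rangle}P_{n,\eta}(x),\qquad x\in B .
$$
*Here $P_{n,\eta}$ is $n$-homogeneous, depends linearly on $f$, and satisfies $\|P_{n,\eta}\|_{T_{k_n}}\le b_{n,\eta}\|f\|_{\mathcal G}$, where*
$$
\sum_\eta(1+\|\eta\|)^rb_{n,\eta}\lesssim\frac{M_n}{n!}H_n,\qquad H_n=\prod_{j\le k_{n+1}}C_0\Bigl(1+\frac{\lambda_{n+1}\tau_j}{k_{n+1}}\Bigr). \tag{3.3}
$$
*If $k_n=n$ for $n\ge1$ and $\Lambda_p(T)<1$ for $p=1$ or $p=2$, then $H_n\lesssim C_1^n$. The constants $C_0,C_1$ depend only on $K$ and $\varrho$.*

*Proof.* In this proof, $C$ depends only on $K$ and $\varrho$.

*Step 1: telescoping.* Taylor's formula and (2.1) bound $f-f^{n,k_n}$ on $B$ by $(e\tau_{k_n}/d_n)^n\|f\|_{\mathcal G}$, which tends to zero. Fix $n$ and put $k=k_{n+1}$. By (2.3),
$$
f^{n+1,k}(x)-f^{n,k_n}(x)=\Phi(\Pi_kx)(x).
$$
Here, for $v\in\mathbb R^k$ with $\|v\|<\varrho$, the polynomial $\Phi(v)$ is given by
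$$
\Phi(v)(x)=\frac{D^nf(v)[(x-\Pi_kx)^n]}{n!}+\int_0^1\frac{D^nf(\Pi^tv)[(\Pi_k-\Pi_{k_n})x,(x-\Pi^tx)^{n-1}]}{(n-1)!}\,dt,
$$
and the integral is absent for $n=0$. Every operator applied to $x$ in the brackets is a diagonal contraction that vanishes on $\mathbb R^{k_n}$. For $i\le3k$ we have $M_{n+i}\le M_n(K^2\lambda_{n+1})^i$. Hence
$$
\|\partial_h^i\Phi(v)\|_{T_{k_n}}\le A\,(K^2\lambda_{n+1}\|Th\|)^i,\qquad A=(n+1)\frac{M_n}{n!}\|f\|_{\mathcal G}.
$$

*Step 2: localization.* Convolve the indicator of a half-line with $3k$ smooth bumps of width comparable to $1/k$. This gives a smooth $\chi_0$ that equals $1$ on $(-\infty,1]$, vanishes near $[\varrho^2,\infty)$, and has $|\chi_0^{(i)}|\le(Ck)^i$ for $i\le3k$. For $\chi(v)=\chi_0(\|v\|^2)$ and a unit vector $h$,
$$
\partial_h^i\chi(v)=\sum_{j\le i/2}\frac{i!}{j!\,(i-2j)!}\,\chi_0^{(i-j)}(\|v\|^2)\,(2\langle v,h\rangle)^{i-2j}.
$$
The coefficient is at most $2^ii^j$, so $|\partial_h^i\chi|\le(Ck)^i$ for $i\le3k$. Put $W=kI+\lambda_{n+1}T$ on $\mathbb R^k$. By Leibniz' rule, $\|\partial_h^i(\chi\Phi)\|_{T_{k_n}}\le A(C\|Wh\|)^i$ for all $h$ and all $i\le3k$.

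*Step 3: Fourier series.* Let $P_{n,\eta}$ be the Fourier coefficients of $\chi\Phi$ on $[-\varrho,\varrho]^k$, and let $b_{n,\eta}$ be the norm of the map $f\mapsto P_{n,\eta}$. Let $v_k\le(2\pi e/k)^{k/2}$ be the volume of the unit ball. For $\eta\ne0$, the vector $h=W^{-2}\eta/\|W^{-1}\eta\|$ has $\|Wh\|=1$ and $\langle h,\eta\rangle=\|W^{-1}\eta\|$. Integrating by parts either $0$ or $3k$ times along $h$ gives
$$
\|P_{n,\eta}\|_{T_{k_n}}\le A\,C^kv_k\,(1+\|W^{-1}\eta\|)^{-3k}.
$$
Since $W\ge kI$, the function $y\mapsto\|W^{-1}y\|$ varies by at most $\pi$ on a lattice cell. Comparison with an integral therefore gives
$$
\sum_\eta(1+\|W^{-1}\eta\|)^{-2k}\le C^kv_k\det W .
$$
For $r\le k$ we have $(1+\|\eta\|)^r\le\|W\|^r(1+\|W^{-1}\eta\|)^k$, and $\|W\|\lesssim1$. This proves (3.3) when $k_{n+1}\ge r$. For each of the finitely many other $n$, every derivative of $\chi\Phi$ is bounded by a multiple of $\|f\|_{\mathcal G}$. So $b_{n,\eta}$ decays faster than any power of $\|\eta\|$, and the sum is finite.

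*Step 4: the case $k_n=n$.* By Lemma 2.5 and (2.1), $\lambda_k\tau_j/k\le K^3(k/j)^\vartheta$ for $j_0\le j\le k$, with $j_0$ fixed. The first $j_0$ factors of $H_n$ grow polynomially in $n$, and $\prod_{j\le k}(k/j)\le e^k$. ∎

**Corollary 3.5 (Summation).** *Let $(k_n)$ be as in Lemma 3.4, and let $\sigma$ be admissible. Suppose that $E_\kappa(n,k_n)<\infty$ for all $n\ge1$ and that*
$$
\limsup_{n\to\infty}\Bigl(\frac{M_n}{n!}\,H_n\,E_\kappa(n,k_n)\Bigr)^{1/n}<1. \tag{3.4}
$$
*If $\kappa=1$, every $f\in\mathcal G(T)$ is a $\sigma$-network with $[\Gamma]_r\le C_r\|f\|_{\mathcal G}$ for all $r$. If $\kappa=1/2$, the space $\mathcal G(T)$ has an exact ridgelet transform.*

*Proof.* Represent each $P_{n,\eta}$ by Lemma 3.3, or by a point mass when $n=0$. Translate by $\eta$ and sum. By (3.3) and (3.4), the moments of every order are summable. Apply Lemma 3.1. ∎

## 4 Obstructions to representation

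We construct polynomials of small norm in the target space, and functionals that are large on these polynomials but bounded on all neurons.

### 4.1 Random polynomials

A *test triple* $(n,m,S)$ consists of integers $n,m\ge1$ and an operator $S=\operatorname{diag}(s_1,\dots,s_m,0,\dots)$ with $0\le s_j\le\tau_j$. Put
$$
F=\frac{n!}{M_n}\,e^{\varrho\lambda_n\|S\|},\qquad Q_p=\frac1{2^nF}\Bigl(\frac{(\operatorname{tr}S^p)^n}{n!}\Bigr)^{1/p}.
$$
For $\alpha\in\mathbb N_0^m$ with $|\alpha|=n$, let $q_\alpha(x)=\sqrt{n!/\alpha!}\,x^\alpha$. The forms $\check q_\alpha$ are an orthonormal basis of the symmetric tensors, so
$$
\sum_\alpha\check q_\alpha(h_1,\dots,h_n)^2\le\|h_1\|^2\cdots\|h_n\|^2. \tag{4.1}
$$

**Lemma 4.1 (Norm estimates).** *Every $n$-homogeneous polynomial $q$ on $\mathbb R^m$ satisfies $\|q\circ S\|_{\mathcal G}\le F\|q\|_I$. For independent random signs and any set of multi-indices, $q_\epsilon=\sum_\alpha\epsilon_\alpha q_\alpha$ satisfies $\mathbb E\|q_\epsilon\|_I\le5n\sqrt m$.*

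*Proof.* The derivative of $q\circ S$ of order $n-j$ is bounded by $\frac{n!}{j!}(\varrho\|S\|)^j\|q\|_I\prod\|Th_i\|$. Since $M_n\le\lambda_n^jM_{n-j}$, the first claim follows.

The second is the usual Kahane–Salem–Zygmund argument. The unit sphere has a $1/(2n)$-net of size at most $(1+4n)^m\le e^{2nm}$. The multilinear norm is at most twice the maximum over $n$-tuples of net points. By (4.1), each value is subgaussian with parameter $1$. The expected norm is therefore at most $2\sqrt{2\log(2e^{2n^2m})}\le5n\sqrt m$. ∎

**Lemma 4.2 (Consequences of a large index).** *There is $C=C(K,\varrho)$ with the following property. If $\Lambda_p(T)>C$, then for infinitely many $n$ there is a test triple with*
$$
m\le e^n,\qquad2n\|S\|^p\le\operatorname{tr}S^p,\qquad Q_p\ge e^{2n}.
$$
*If $\Lambda_{\rm op}(T)>C$, the same holds for $p=1$ without the restriction on $m$.*

*Proof.* By (2.1) and $n!\le n^n$,
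$$
Q_p^{1/n}\ge\frac{(n^{-1}\operatorname{tr}S^p)^{1/p}}{2K_1d_n}\,e^{-\varrho\|S\|/d_n}.
$$
Fix an integer $A\ge(2K_1e^{\varrho+2})^2$. If $\tau_{An}\ge d_n$ for infinitely many $n$, take $m=An$ and $S=d_n\Pi_m$.

Otherwise $\tau_{Ai}<d_i$ for all large $i$. Taking $i=\lfloor n/A\rfloor$ gives $\tau_n\le A'd_n$ for large $n$, where $A'=K(2A)^\vartheta$. Put $C=2K_1e^{\varrho A'+2}$, which exceeds $2A'$. Take $S=T_n\Pi_m$, with $m=\lfloor e^n\rfloor$ for $\Lambda_p$ and with $m$ sufficiently large for $\Lambda_{\rm op}$. For infinitely many $n$ we have $(n^{-1}\operatorname{tr}S^p)^{1/p}\ge Cd_n$ and $\|S\|\le A'd_n$. This gives the claim. ∎

### 4.2 Functionals bounded on all neurons

The next construction rests on the moment conditions for the range of the Radon transform. Its factor $2^{-n}$ matches the Chebyshev factor in Lemma 3.2.

**Lemma 4.3 (Test functionals).** *There is a linear map $q\mapsto\Xi_q$ from $n$-homogeneous polynomials on $\mathbb R^m$ to finite measures on $B\cap\mathbb R^m$ with the following properties.*

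1. *$\Xi_{q_\alpha}(q_{\alpha'})=2^{-n}\delta_{\alpha\alpha'}$.*
2. *For each continuous $\sigma$ and each $(a,b)$, there are a unit vector $v\in\mathbb R^m$ and a number $c$ with $|c|\le\bar\sigma(a,b)$ such that $\Xi_q\bigl(\sigma(\langle a,\cdot\rangle-b)\bigr)=c\,q(v)$ for all $q$.*

*Proof.* Consider the divided difference at the nodes $\cos(j\pi/n)$, $0\le j\le n$. Its coefficients alternate in sign. Applying it to the Chebyshev polynomial shows that their absolute values sum to $2^{n-1}$. The Hermite–Genocchi formula therefore gives a symmetric random variable $X\in[-1,1]$ with
$$
|\mathbb E\,g^{(n)}(X)|\le2^{n-1}n!\,\sup_{[-1,1]}|g|
$$
for smooth $g$. Let $X'$ be independent of $X$, with an even density in $C_c^\infty(-1,1)$. Let $w$ be the density of $(1-\frac1{2n})X+\frac1{2n}X'$. Then $w\in C_c^\infty(-1,1)$ is even. Conditioning on $X'$ and using $(1-\frac1{2n})^n\ge\frac12$ gives
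$$
\Bigl|\int g^{(n)}w\Bigr|\le2^nn!\,\sup_{[-1,1]}|g|. \tag{4.2}
$$

Define a radial Schwartz function $\Psi$ on $\mathbb R^m$ by $\widehat\Psi(\xi)=\widehat w(\sqrt{\xi\cdot\xi})$. This function is entire because $\widehat w$ is even, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le\|\operatorname{Im}\xi\|$. By the Paley–Wiener–Schwartz theorem, $\Psi$ is supported in the unit ball. Its integral is $1$, and its marginal in every direction is $w$. Put
$$
\Xi_q(f)=\frac1{2^nn!}\int_{\mathbb R^m}f(x)\,q(-\partial)\Psi(x)\,dx .
$$
Integration by parts and $q_\alpha(\partial)q_{\alpha'}=n!\,\delta_{\alpha\alpha'}$ give part 1.

For a unit vector $v$, integration by parts also gives
$$
\Xi_q\bigl(g(\langle v,\cdot\rangle)\bigr)=q(v)\,\frac{(-1)^n}{2^nn!}\int g\,w^{(n)} .
$$
By (4.2), the factor multiplying $q(v)$ is at most $\sup_{[-1,1]}|g|$ in modulus. Both facts extend to continuous $g$ by uniform approximation. The restriction of a neuron to $\mathbb R^m$ has this form, with $g(t)=\sigma(\|\Pi_ma\|t-b)$. ∎

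**Proposition 4.4 (Three obstructions).** *Suppose that $Q_1(n^2m)^{-\kappa}$ is unbounded over test triples.*

1. *If $\kappa=1$, a generic $f\in\mathcal G(T)$ is not a $\sigma$-network for any continuous $\sigma$.*
2. *If $\kappa=1/2$, then $\mathcal G(T)$ has no linear coefficient rule for any continuous $\sigma$.*
3. *If $\kappa=0$ and $\dim\mathcal Y=\infty$, a generic $f\in\mathcal G(T;\mathcal Y)$ is not a $\sigma$-network for any continuous $\sigma$.*

*Proof.* Write $\Xi_\alpha=\Xi_{q_\alpha}$. Since $q_\alpha\circ S=s^\alpha q_\alpha$, the multinomial theorem gives
$$
\sum_\alpha\Xi_\alpha(q_\alpha\circ S)=2^{-n}\sum_\alpha s^\alpha\ge2^{-n}\frac{(\operatorname{tr}S)^n}{n!}=FQ_1. \tag{4.3}
$$

*Part 1.* Choose signs with $\|q_\epsilon\|_I\le5n\sqrt m$, and put $\Xi=\Xi_{q_\epsilon}/(5n\sqrt m)$. By Lemma 4.3 and Fubini's theorem,
$$
|\Xi(S_\sigma[\Gamma])|\le\|\Gamma\|_\sigma\qquad\text{for all }\sigma\text{ and }\Gamma. \tag{4.4}
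$$
Evaluating at $q_\epsilon\circ S$ shows that the norm of $\Xi$ on $\mathcal G(T)$ is at least $Q_1/(25n^2m)$. These norms are unbounded. By the Banach–Steinhaus theorem, the values $\Xi(f)$ are unbounded for generic $f$, and (4.4) excludes every representation of such an $f$.

*Part 2.* Suppose that a rule with constant $C$ exists. Write the measures assigned to the $q_\alpha\circ S$ as $\gamma_\alpha\nu$, with a common positive measure $\nu$. By (4.3), Lemma 4.3 and (4.1),
$$
FQ_1\le\int\bar\sigma\Bigl(\sum_\alpha|\gamma_\alpha|^2\Bigr)^{1/2}d\nu .
$$
By Khintchine's inequality, linearity of the rule and Lemma 4.1, the right side is at most
$$
2\,\mathbb E\int\bar\sigma\Bigl|\sum_\alpha\epsilon_\alpha\gamma_\alpha\Bigr|\,d\nu\le2C\,\mathbb E\|q_\epsilon\circ S\|_{\mathcal G}\le10\,CF\,n\sqrt m .
$$
So $Q_1/(n\sqrt m)$ is bounded, contrary to the hypothesis.

*Part 3.* Choose orthonormal vectors $y_\alpha\in\mathcal Y$, and put $\Xi(f)=\sum_\alpha\langle\Xi_\alpha(f),y_\alpha\rangle$. Then (4.4) follows from Lemma 4.3, (4.1), and Bessel's inequality for the polar density of $\Gamma$. The target $\sum_\alpha y_\alpha\,q_\alpha\circ S$ has norm at most $F$, by (4.1) and Lemma 4.1. Thus $\|\Xi\|\ge Q_1$ by (4.3), and we conclude as in part 1. ∎

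By dominated convergence, (4.4) also shows that these generic targets are not pointwise limits of any sequence of networks with bounded $\|\Gamma\|_\sigma$.

## 5 Representation with one hidden layer

We now combine the upper and lower estimates. The first theorem covers all the smoothness classes of Section 2, and the second identifies the exact constants below Gevrey order two.

**Theorem 5.1 (Trace criterion).** *There are constants $0<c<C<\infty$, depending only on $K$ and $\varrho$, such that the following hold.*

1. *If $\Lambda_1(T)<c$, then $\mathcal G(T)$ has an exact ridgelet transform for every admissible $\sigma$. If $\Lambda_1(T)>C$, a generic $f\in\mathcal G(T)$ is not a $\sigma$-network for any continuous $\sigma$.*
2. *If $\dim\mathcal Y=\infty$, the same holds for $\mathcal G(T;\mathcal Y)$ with $\Lambda_{\rm op}$ in place of $\Lambda_1$.*

*In particular, for admissible $\sigma$, all members of $\bigcup_{A>0}\mathcal G(AT)$ are $\sigma$-networks if and only if $\Lambda_1(T)=0$. For infinite-dimensional outputs, the corresponding condition is $\Lambda_{\rm op}(T)=0$.*

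*Proof.* Take $\ell=1$ and $k_n=n$ for $n\ge1$. Suppose that $\Lambda_1(T)<c$, where $c<1/(eK^2)$. By Lemma 2.5, Lemma 3.4 applies and gives $H_n\lesssim C_1^n$. By (2.2) and $n^n\le e^nn!$, we have $E_{1/2}(n,n)\le(C'cd_n)^n$ for large $n$, with $C'=C'(K)$. By (2.1), the left side of (3.4) is at most $eC_1C'c$. For small $c$, Corollary 3.5 gives the transform.

If $\Lambda_{\rm op}(T)<c$, then $T$ is trace class and $\Lambda_1(T)<c$. Represent each $P_{n,\eta}$ directly by Lemma 3.2 with $S=T_{k_n}$. For large $n$ we may take $\Theta=(1+2K^2)c\,nd_n$, so that $\Theta^n/n!\le(C'cd_n)^n$. The same summation gives the transform.

The negative statements follow from Lemma 4.2 and parts 1 and 3 of Proposition 4.4. The last assertions follow from the homogeneity of the indices. ∎

For Gevrey orders $\beta\le2$, the condition $\Lambda_{\rm op}(T)=0$ says exactly that $T$ is trace class.

**Theorem 5.2 (Sharp thresholds).** *Let $\lambda_n=n^\beta$ with $0\le\beta<2$, and put $\gamma=2-\beta$. Then*
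$$
\Lambda_1(T)=\limsup_{m\to\infty}\frac1{(\log m)^\gamma}\sum_{j\le m}\tau_j. \tag{5.1}
$$
*Let $\Lambda_{\rm net}=2\gamma^{-\gamma}$ and $\Lambda_{\rm lin}=2(2\gamma)^{-\gamma}$.*

1. *If $\Lambda_1(T)<\Lambda_{\rm net}$, every $f\in\mathcal G(T)$ is a $\sigma$-network for every admissible $\sigma$, with $[\Gamma]_r\le C_r\|f\|_{\mathcal G}$ for all $r$. If $\Lambda_1(T)>\Lambda_{\rm net}$, a generic $f$ is not a $\sigma$-network for any continuous $\sigma$.*
2. *If $\Lambda_1(T)<\Lambda_{\rm lin}$, then $\mathcal G(T)$ has an exact ridgelet transform for every admissible $\sigma$. If $\Lambda_1(T)>\Lambda_{\rm lin}$, it has no linear coefficient rule for any continuous $\sigma$.*

*For analytic functionals, $\Lambda_{\rm net}=2$ and $\Lambda_{\rm lin}=1$.*

*Proof.* Write $\Lambda=\Lambda_1(T)$. It is at most the right side of (5.1), by taking $m=\lfloor e^n\rfloor$. If $\Lambda=\infty$, all claims therefore follow from Theorem 5.1.

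Let $\Lambda<\infty$. Lemma 2.5 gives $\sum_{j\le n}\tau_j=o(n^\gamma)$, and taking $n=\lceil\log m\rceil$ proves the reverse inequality in (5.1). In particular, $\tau_j=O(j^{-1}\log^2j)$. Both thresholds have the form $2(\kappa/\gamma)^\gamma$, with $\kappa=1$ and $\kappa=1/2$ respectively.

*Below the threshold.* Choose $\Lambda'>\Lambda$, $0<\kappa'<\kappa$ and $\ell$ such that $\theta\Lambda'(\gamma/\kappa')^\gamma<1$. Take $k_n=\lceil n^{1-\gamma/4}\rceil$ for $n\ge1$. Then
$$
n\tau_{k_n}=O(n^{\gamma/4}\log^2n)=o(n^\gamma).
$$
Hence $\tau_{k_n}/d_n\to0$, and Lemma 3.4 applies. Since $H_n$ is a product of $k_{n+1}$ factors of polynomial size, $H_n=e^{o(n)}$. Every $E_\kappa(n,k_n)$ is finite by (5.1).

Write $2m=e^{un}$. Uniformly in $m\ge k_n$,
$$
\Theta_m\le n^\gamma\bigl(\Lambda'u^\gamma+o(1)\bigr),\qquad m^{-\kappa}\le2m^{\kappa'-\kappa}e^{-\kappa'un}.
$$
The maximum of $u^\gamma e^{-\kappa'u}$ is $(\gamma/(e\kappa'))^\gamma$, and the factors $m^{\kappa'-\kappa}$ have a bounded sum. Therefore
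$$
E_\kappa(n,k_n)\le\frac{C}{n!}\Bigl(\theta\Lambda'\Bigl(\frac{\gamma n}{e\kappa'}\Bigr)^\gamma(1+o(1))\Bigr)^n .
$$
Since $M_n/(n!)^2=(n!)^{-\gamma}\le(e/n)^{\gamma n}$, the left side of (3.4) is at most $\theta\Lambda'(\gamma/\kappa')^\gamma<1$. Corollary 3.5 gives both positive statements.

*Above the threshold.* Let $m\to\infty$ along a sequence realizing (5.1). Take $n=\lceil(\kappa/\gamma)\log m\rceil$ and $S=T_n\Pi_m$. Then
$$
\operatorname{tr}S=(\Lambda+o(1))(\gamma n/\kappa)^\gamma,\qquad\lambda_n\|S\|=O(n^{\beta-1}\log^2n)=o(n),\qquad m^{\kappa/n}\to e^\gamma .
$$
Here $Q_1=(n!)^{-\gamma}(\operatorname{tr}S/2)^ne^{-\varrho\lambda_n\|S\|}$. Stirling's formula gives
$$
\bigl(Q_1(n^2m)^{-\kappa}\bigr)^{1/n}\longrightarrow\frac\Lambda2\Bigl(\frac\gamma\kappa\Bigr)^\gamma>1 .
$$
Parts 1 and 2 of Proposition 4.4 give the negative statements. ∎

**Remark 5.3 (Finite width).** Let $\sigma$ be real, admissible and Lipschitz. By [20, Theorem 6.5], sampling $N$ neurons from $\Gamma$ gives an expected uniform error of at most
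$$
8\bigl(|\sigma(0)|+\sqrt2\operatorname{Lip}(\sigma)\bigr)[\Gamma]_2\,N^{-1/2}
$$
on each compact subset of $B$. In the positive cases above, this is $O(\|f\|_{\mathcal G}N^{-1/2})$ uniformly over the class. No preliminary spectral approximation is needed.

## 6 Representation with several hidden layers

An average of bounded neurons over isotropic Gaussian directions represents a polynomial multiplied by a radial weight, at a cost of Hilbert–Schmidt type. A second layer can divide by that weight. We show that this gives the optimal criterion for every depth.

**Lemma 6.1 (Polynomials with two hidden layers).** *Let $n\ge2$, and let $P$ be a scalar $n$-homogeneous polynomial with $\|P\|_{T_n}\le1$. Put $\Theta'_m=\sum_{n<j\le2m}\tau_j^2+2n\tau_n^2$. There is an absolute constant $C$ such that, for all $\eta\in\mathcal H$,*
$$
\|e^{i\langle\eta,\cdot\rangle}P\|_{\mathcal W_2}\le C^n(1+\|\eta\|)^2\sum_{m=n,2n,4n,\dots}m^{-1/2}(\Theta'_m/n)^{n/2}.
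$$

*Proof.* *Step 1: composition.* Let $g_1,\dots,g_6:B\to[-1,1]$, and let $\Psi$ be smooth on $[-2,2]^6$. There are absolute constants $C$ and $N$ such that
$$
\|\Psi(g_1,\dots,g_6)\|_{\mathcal W_2}\le C\|\Psi\|_{C^N}\bigl(1+\max_j\|g_j\|_{\mathcal W_1}\bigr). \tag{6.1}
$$
To see this, cut off $\Psi$, take its Fourier transform, and apply Lemma 3.1 after scaling $[-1,1]^6$ into the unit ball. This writes $\Psi$ on that cube as a ReLU network with $[\Gamma]_1\le C\|\Psi\|_{C^N}$. Substituting the $g_j$ proves (6.1), since $1\in\mathcal W_1$.

*Step 2: separating two factors.* We have $P^{2,n}=0$, and $P^{2,m}\to P$ pointwise. By (2.3), $P$ is the sum over $m=n,2n,\dots$ of $U(\Pi_{2m}x)[x,x]$, where
$$
U(v)[h,h']=\int_0^1D^2P(\Pi^tv)\bigl[(\Pi_{2m}-\Pi_m)h,\,(I-\Pi^t)h'\bigr]\,dt,\qquad v\in\mathbb R^{2m}.
$$
The polynomial $U$ has degree $n-2$ and takes values in the bilinear forms, which we equip with the operator norm. With $S=T_n\Pi_{2m}$, it satisfies $\|U\|_S\le n^2\tau_m^2\le n^2\Theta'_m/m$.

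Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^{2m}$, and put $G(z)=\mathbb E_{z'}U(z+iz')$. Multilinearity gives $\|U(z+iz')\|\le\|U\|_S(\|Sz\|+\|Sz'\|)^{n-2}$. By (1.2) for the covariance $S^2$,
$$
(\mathbb E\|G(z)\|^2)^{1/2}\le n^22^n\,m^{-1}(\Theta'_m)^{n/2}. \tag{6.2}
$$

*Step 3: the radial weight.* A shift of the Gaussian integral and the mean value property of holomorphic polynomials give
$$
\mathbb E\bigl[G(z)e^{i\omega\langle z,v\rangle}\bigr]=e^{-\omega^2\|v\|^2/2}\,\mathbb E\,U(i\omega v+z+iz')=(i\omega)^{n-2}e^{-\omega^2\|v\|^2/2}\,U(v).
$$
Fix a probability density $h_0\in C_c^\infty(0,1)$, and set
$$
\phi(t)=\int e^{i\omega t}h_0(\omega-\sqrt n)\,d\omega,\qquad\psi(s)=\int(i\omega)^{n-2}e^{-\omega^2s^2/2}\,h_0(\omega-\sqrt n)\,d\omega .
$$
The integrand of $\psi$ has constant argument, and $\sqrt n\le\omega\le2\sqrt n$ on its support. Hence, on $[-2,2]$, we have $|\psi|\ge n^{(n-2)/2}e^{-8n}$ and $|\psi^{(j)}|\le C_jn^j|\psi|$. It follows that $\|1/\psi\|_{C^N[-2,2]}\le C^nn^{-n/2}$, and
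$$
U(\Pi_{2m}x)[x,x]=\mathbb E\,\frac{G(z)[x,x]\;\phi(\langle z,x\rangle)}{\psi(\|\Pi_{2m}x\|)}. \tag{6.3}
$$

*Step 4: the first layer.* The form $G(z)$ depends on its first argument through only $m$ coordinates. So its real and imaginary parts have symmetrizations of rank at most $2m$. By the spectral theorem, $G(z)[x,x]$ is $\|G(z)\|$ times a combination, with coefficients $\pm1,\pm i$, of four functions $\|Ax\|^2$. Each $A$ is positive, with $\|A\|\le1$ and rank at most $2m$.

After multiplication by $e^{i\langle\eta,x\rangle}$, each resulting term of (6.3) is a smooth function of the six features
$$
\cos\langle\eta,x\rangle,\quad\sin\langle\eta,x\rangle,\quad\operatorname{Re}\phi(\langle z,x\rangle),\quad\operatorname{Im}\phi(\langle z,x\rangle),\quad\|Ax\|,\quad\|\Pi_{2m}x\| .
$$
All six are bounded by $1$ on $B$. Their $\mathcal W_1$ norms are bounded as follows.

- The first two have norm at most $C(1+\|\eta\|)^2$, by Taylor's formula with integral remainder.
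- The next two have norm at most $Cn(1+\|z\|)$. Indeed, $\phi(t)=\int\operatorname{ReLU}(t-b)\phi''(b)\,db$, and $\phi$ is $e^{i\sqrt n\,t}$ times a fixed Schwartz function.
- The last two have norm at most $C\sqrt m$, because $\|Ax\|=\sqrt{2\pi}\int\operatorname{ReLU}(\langle a,x\rangle)\,\mu_{A^2}(da)$, as in [20, Example 7.4].

By (6.1), the product of (6.3) with $e^{i\langle\eta,x\rangle}$ has $\mathcal W_2$ norm at most
$$
C^nn^{-n/2}(1+\|\eta\|)^2\,\mathbb E\bigl[\|G(z)\|(\sqrt m+\|z\|)\bigr].
$$
Apply Cauchy–Schwarz, (6.2) and $\mathbb E\|z\|^2=2m$, and sum over $m$. ∎

**Theorem 6.2 (Hilbert–Schmidt criterion).** *There are constants $0<c<C<\infty$, depending only on $K$ and $\varrho$, such that the following hold.*

1. *If $\Lambda_2(T)<c$, then $\|f\|_{\mathcal W_2}$ is bounded on the unit ball of $\mathcal G(T)$.*
2. *If $\Lambda_2(T)>C$, a generic $f\in\mathcal G(T)$ has $\|f\|_{\mathcal W_L}=\infty$ for every $L$.*

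*In particular, for each $L\ge2$, all members of $\bigcup_{A>0}\mathcal G(AT)$ have finite $\mathcal W_L$ norm if and only if $\Lambda_2(T)=0$.*

*Proof.* *Part 1.* For small $c$, Lemma 2.5 allows us to apply Lemma 3.4 with $k_n=n$. The terms of degree $0$ and $1$ have a finite total norm by (6.1) and (3.3). For $n\ge2$, use Lemma 6.1. The terms of each degree have a finite total norm. By (2.1), (2.2) and (3.3), for large $n$ this total is
$$
\lesssim(e/d_n)^n\,C_1^n\,(C'cd_n)^n\,\|f\|_{\mathcal G},
$$
with $C'=C'(K)$. This is summable when $c$ is small.

*Part 2.* Take a test triple from Lemma 4.2 with $p=2$. Put $w_j=s_j^2/\operatorname{tr}S^2$, so that $\sum_jw_j=1$ and $w_j\le1/(2n)$. For $\omega\in\{\pm1\}^m$, let $x_\omega=(\sqrt{w_j}\,\omega_j)_j\in B$. With independent standard Gaussians $g_\omega$, define
$$
Z(f)=2^{-m/2}\sum_\omega g_\omega f(x_\omega),\qquad\mathfrak w(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}Z(f).
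$$

We first bound $\mathfrak w(\mathcal W_L)$ by the standard layerwise argument [18]. Cauchy–Schwarz gives $\mathfrak w(\mathcal W_0)\le2$. By the Sudakov–Fernique inequality, composition with ReLU does not increase $\mathfrak w$. Passing to the closed symmetric convex hull of a class that contains $0$ at most doubles it. Hence $\mathfrak w(\mathcal W_L)\le2^{L+1}$.

Next consider the square-free multi-indices $\alpha$ with $|\alpha|=n$. The variables $Z_\alpha=2^{-m/2}\sum_\omega g_\omega\omega^\alpha$ are independent standard Gaussians. Put $\epsilon_\alpha=\operatorname{sign}Z_\alpha$ and $P=q_\epsilon\circ S$. Then
$$
Z(P)=\sqrt{n!}\,(\operatorname{tr}S^2)^{n/2}\sum_\alpha|Z_\alpha|\,w^\alpha .
$$
The number $n!\sum_\alpha w^\alpha$ is the probability that $n$ independent draws from $(w_j)$ are distinct, so it is at least $2^{-n}$. Thus $\mathbb EZ(P)\ge\sqrt{2/\pi}\,FQ_2$.

The signs $\epsilon_\alpha$ are independent of the $|Z_\alpha|$. By Jensen's inequality and Lemma 4.1, the set $\mathcal U$ of real functions in the unit ball of $\mathcal G(T)$ satisfies
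$$
\mathfrak w(\mathcal U)\ge\mathbb E\frac{Z(P)}{\|P\|_{\mathcal G}}\ge\frac{\mathbb EZ(P)}{\mathbb E\|P\|_{\mathcal G}}\ge\frac{Q_2}{7n\sqrt m}\ge\frac{e^{3n/2}}{7n}.
$$
This is unbounded, so $\mathcal U$ lies in no multiple of any $\mathcal W_L$.

The sets $\{f\in\mathcal G(T):\operatorname{Re}f|_B\in N\mathcal W_L\}$ are closed, convex and symmetric. None contains a ball about the origin, so all have empty interior. Their union over $N,L\in\mathbb N$ is meagre. ∎

## 7 Examples on infinite-dimensional spaces

We evaluate the indices for polynomially decaying spectra and verify the hypotheses for a nonlinear solution operator.

**Example 7.1 (Polynomial spectra and Sobolev balls).** Let $\tau_j\asymp j^{-s}$ and $\lambda_n=n^\beta$ with $\beta\ge1$. Then
$$
\Lambda_p(T)=0\iff s>\max\{1/p,\ \beta-1\},
$$
and $\Lambda_p(T)=\infty$ when $s$ is below this maximum.

In particular, let $\mathcal H=H^t(\mathbb T^d)$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$, $t>0$ and norm $\|(I-\Delta)^{t/2}x\|_{L^2}$. Consider the functionals that are analytic in $L^2$ with radius $r$, meaning
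$$
|D^nf(x)[h_1,\dots,h_n]|\le C\,n!\,r^{-n}\prod_i\|h_i\|_{L^2}\qquad(\|x\|_{\mathcal H}<\varrho).
$$
With $v_d$ the volume of the unit ball of $\mathbb R^d$, this class behaves as follows.

| Range | Conclusion |
|---|---|
| $t>d$, or $t=d$ and $r>v_d$ | An exact ridgelet transform exists. |
| $t=d$ and $v_d/2<r<v_d$ | One hidden layer suffices, but there is no linear coefficient rule. |
| $t=d$ and $r<v_d/2$, or $d/2<t<d$ | Two hidden layers suffice, and generically one does not. |
| $t<d/2$ | Generically, no finite depth suffices. |

*Proof.* The expression defining $\Lambda_p$ has order $n^{\beta-1-s}$ if $sp>1$ and order $n^{\beta-1}$ if $sp=1$. It grows exponentially if $sp<1$.

For the Sobolev class, $T=r^{-1}(I-\Delta)^{-t/2}$. Counting lattice points gives $\tau_j\sim r^{-1}(v_d/j)^{t/d}$. For $t=d$, formula (5.1) gives $\Lambda_1=v_d/r$. Apply Theorems 5.2 and 6.2. ∎

Example 7.9 of [20] represents one Picard step of a semilinear Dirichlet problem. Theorem 5.1 represents the solution operator itself.

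**Example 7.2 (Semilinear Dirichlet problem).** Let $\varphi$ be bounded and holomorphic on a strip $|\operatorname{Im}z|<\delta$, real on $\mathbb R$, and such that $|\varphi'|\le2$ on the strip. Both $\tanh$ and the Gaussian qualify. For $x\in L^2(0,1)$, let $u$ solve
$$
-u''+u=\varphi(u)+x,\qquad u(0)=u(1)=0 .
$$
On every ball of $L^2(0,1)$, the map $x\mapsto u\in L^2(0,1)$ is an integral network for every admissible activation, with finite moments of all orders.

*Proof.* Let $A=I-\partial^2$ with Dirichlet conditions. The norm of $A^{-1}$ on $C[0,1]$ is $1-1/\cosh\frac12<\frac18$. If $\|\operatorname{Im}v\|_\infty<\delta/4$, then $u\mapsto v+A^{-1}\varphi(u)$ is a contraction of $\{\|\operatorname{Im}u\|_\infty\le\delta/2\}$ with constant $1/4$. Its fixed point $U(v)$ is holomorphic in $v$, being a uniform limit of Picard iterates, and is bounded on bounded sets. For real $v$ in a bounded set, Cauchy's estimates give
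$$
\|D^nU(v)[h_1,\dots,h_n]\|_\infty\le C\,n!\,(8e/\delta)^n\prod_i\|h_i\|_\infty .
$$
The eigenvalues of $A^{-2/3}$ are $(1+\pi^2j^2)^{-2/3}$, which are summable. Expanding in sines and applying Cauchy–Schwarz gives $\|A^{-1}h\|_\infty\le C\|A^{-2/3}h\|_{L^2}$.

After rescaling the ball, $x\mapsto U(A^{-1}x)$ therefore belongs to $\mathcal G(T;L^2)$ with $\lambda_n=n$ and $T$ a multiple of $A^{-2/3}$. Since $T$ is trace class, $\Lambda_{\rm op}(T)=0$, and Theorem 5.1 applies. ∎

## 8 Discussion

We summarize where the thresholds come from and list the questions that remain.

**Main results.** All thresholds are determined by polynomials whose degree $n$ may be as small as the logarithm of the number $m$ of variables. Consider such a polynomial with $\|P\|_S=1$, where $\operatorname{tr}S^p$ is large compared with $n\|S\|^p$. With one hidden layer, the worst-case cost is governed by $m^{-\kappa}(\operatorname{tr}S/2)^n/n!$. The exponent $\kappa$ is $1$ for arbitrary scalar coefficients, $1/2$ for linear rules, and $0$ for infinite-dimensional outputs. With two or more hidden layers, the cost is governed by $m^{-1/2}(\operatorname{tr}S^2)^{n/2}/\sqrt{n!}$, up to a factor exponential in $n$.

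**Position among related results.** The transform of [20] has a Plancherel identity and reconstructs up to a frame operator. The transform built here has no norm identity, but it reconstructs the target from derivative bounds alone. Theorem 5.2 shows that, below Gevrey order two and apart from the critical value, no bounded linear construction covers a larger range of these classes.

**Open problems.** It remains to decide the cases of equality in Theorem 5.2 and to find the exact constants for deep networks and for $\beta\ge2$. It would also be useful to have criteria for input sets other than Hilbert balls, and for representations that hold almost everywhere under a Gaussian input measure.
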